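# A Short Convergence Proof for Gossip SGD with Periodic Global Averaging

Claude

*Autonomous unpublished manuscript*

## Abstract

Gossip-PGA replaces every $H$-th gossip step of decentralized SGD by an exact average. Chen et al. (2021) established its convergence rate for smooth convex and non-convex problems using eight lemmas, six of which concern the consensus error. This paper derives both rates from two one-step inequalities. The main idea is to discount the consensus error by a factor $1-1/H$ for each step taken since the last global average. The discount never falls below $1/e$, and it makes the algorithm behave like ordinary Gossip SGD with its mixing rate improved from $\beta$ to $\beta(1-1/H)$. No recursion is unrolled, and sparse and dense networks need no separate treatment. The same proof covers averaging times that depend on the data.

## 1. Introduction

Consider $n$ computing nodes that jointly solve

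$$\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x)=\mathbb E_{\xi_i\sim D_i}F_i(x;\xi_i),\tag{1}$$

where node $i$ can sample stochastic gradients of $f_i$ only. Parallel SGD averages over all nodes after every update, which is expensive. Gossip SGD (Nedić & Ozdaglar, 2009; Lian et al., 2017) averages only over neighbors, shrinking the disagreement between nodes by a factor $\beta<1$. Local SGD (Stich, 2019) averages exactly, but only once in $H$ iterations. Gossip-PGA (Chen et al., 2021) combines the two mechanisms, and its rate benefits from both.

**Challenges.** Gossip removes a little disagreement at every step, while global averaging removes all of it at isolated steps. Chen et al. handle this mismatch with two consensus estimates, one for each mechanism. Each is unrolled back to the last global average. The two are then merged and summed over time by exchanging double sums, and the procedure is repeated for non-convex problems. A short proof needs a single quantity on which both mechanisms act at every iteration.

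### 1.1 Main Results

We give a new proof of the two main theorems of Chen et al. (2021), according to which Gossip-PGA converges at the rate

$$\mathcal R_T(b):=\frac{\sigma}{\sqrt{nT}}+\frac{C_\beta^{1/3}\beta^{2/3}\big(\sigma^{2/3}+D_\beta^{1/3}b^{2/3}\big)}{T^{2/3}}+\frac{\beta D_\beta}{T}.\tag{2}$$

Here $T$ counts iterations, $\sigma^2$ bounds the noise, $b^2$ measures heterogeneity, and

$$C_\beta:=\sum_{j=0}^{H-1}\beta^j\ \le\ D_\beta:=\min\Big\{H,\frac1{1-\beta}\Big\}.$$

**One mixing rate.** Multiply the disagreement at iteration $k$ by $(1-1/H)^{k\bmod H}$. A gossip step then contracts it by

$$\rho:=\beta\,(1-1/H).\tag{3}$$

At a global average the multiplier returns to $1$. This costs nothing, because the disagreement is then zero. So every communication step contracts by $\rho$. The gap $1-\rho=(1-\beta)+\beta/H$ contains both mechanisms and is at least $1/C_\beta$.

**Step size.** The original proof needs $\gamma<1/(4L)$, where $L$ is the smoothness constant, but the step-size rule in the original theorems does not enforce this. We obtain (2), with the original rule, whenever that rule gives $\gamma\le1/L$. Without some such restriction the statement is false (Remark 2). In the remaining case we cap $\gamma$ at $1/L$ and obtain (2) with an extra term $1/T$, which cannot be dropped.

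### 1.2 Contributions

- We prove the convex and non-convex rates together, from one descent lemma and one consensus lemma. The only results quoted are two textbook inequalities for smooth functions.
- We show that the proof applies unchanged when averaging times are chosen from the observed samples.

## 2. Related Work

Pairing a descent inequality with a consensus inequality is the standard approach to decentralized SGD. We follow Koloskova et al. (2020) in this, and in the tuning of the step size. Their general theorem applies to Gossip-PGA with a mixing window of length either $1$ or $H$. As stated, it requires symmetric weights and does not give the factors of $\beta$ in (2), and its proof unrolls the error over windows. Feng & Jiang (2024) study gradient tracking with periodic averaging, also by unrolling. Rodio et al. (2025) analyze variants with partial participation. We know of no earlier proof of (2) in full generality other than the original one.

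Randomized schedules avoid windows, since they contract in expectation at every step (Koloskova et al., 2020; Wang & Chi, 2023). The number $\rho$ in (3) is the mean contraction factor obtained by averaging globally with probability $1/H$. The discount gives this factor to the deterministic schedule.

Time-dependent Lyapunov weights are an established idea. Exponential weights on a timer are standard for hybrid systems (Goebel et al., 2012), and Hespanha et al. (2008) study stabilization by frequent resets. In federated learning, the bound $(1+\frac1{H-1})^{H-1}\le e$ underlies the drift estimates of Karimireddy et al. (2020a), and Karimireddy et al. (2020b) use a potential that weights the drift geometrically within a round.

The closest work in method is Alghunaim (2026), on gradient tracking for convex problems. It converts window contraction into one-step decrease through a matrix-weighted norm, defined by a series over future mixing matrices. Our weight is an explicit scalar that depends only on the past. What we add to these ideas is their use to merge $\beta$ and $H$ into the rate (3), together with a descent lemma that has the same form for convex and non-convex problems.

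## 3. Gossip SGD with Periodic Global Average

Fix a weight matrix $W=[w_{ij}]\in\mathbb R^{n\times n}$, an integer $H\ge1$ and a step size $\gamma>0$.

> **Algorithm 1: Gossip-PGA** (Chen et al., 2021). All nodes start from a common point $x^{(0)}$. For $k=0,1,\dots$, node $i$ draws $\xi_i^{(k+1)}$, computes $g_i^{(k)}=\nabla F_i(x_i^{(k)};\xi_i^{(k+1)})$, and sets
>
> $$x_i^{(k+1)}=\begin{cases}\frac1n\sum_{j}\big(x_j^{(k)}-\gamma g_j^{(k)}\big)&\text{if $H$ divides }k+1,\\[3pt] \sum_{j}w_{ij}\big(x_j^{(k)}-\gamma g_j^{(k)}\big)&\text{otherwise.}\end{cases}$$

A bar denotes an average over nodes, so $\bar x^{(k)}=\frac1n\sum_i x_i^{(k)}$. Let $J=\frac1n\mathbf 1\mathbf 1^{\top}$. Let $\mathcal F^{(k)}$ be the $\sigma$-field generated by $x^{(0)}$ and the samples drawn before iteration $k$.

### 3.1 Assumptions and analysis highlights

All assumptions are taken from Chen et al. (2021).

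**Assumption 1** ($L$-smoothness). Every $\nabla f_i$ exists and is $L$-Lipschitz.

**Assumption 2** (Gradient noise). Given $\mathcal F^{(k)}$, the errors $s_i^{(k)}=g_i^{(k)}-\nabla f_i(x_i^{(k)})$, $i=1,\dots,n$, are independent and have mean zero. They satisfy $\mathbb E[\|s_i^{(k)}\|^2\mid\mathcal F^{(k)}]\le\sigma^2$ for some $\sigma>0$.

**Assumption 3** (Weighting matrix). $W\mathbf 1=W^{\top}\mathbf 1=\mathbf 1$, and $\|W-J\|_2\le\beta$ with $\beta\in(0,1)$.

**Analysis highlights.** Two devices keep the proof short.

- The discount of Section 1.1 reduces the consensus analysis to a single step.
- The local gradients, measured from a reference point, split orthogonally into a mean and a centered part. Only the centered part creates disagreement. The descent lemma contains its squared norm with a negative sign, so adding the two lemmas eliminates it.

### 3.2 Convergence analysis: convex scenario

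**Assumption 4** (Convexity). Every $f_i$ is convex, and $f$ has a minimizer $x^\star$. In this scenario we set $b^2=\frac1n\sum_i\|\nabla f_i(x^\star)\|^2$.

Given $r_0>0$, put $r_1=2\sigma^2/n$ and $r_2=6L\beta^2C_\beta(\sigma^2+3D_\beta b^2)$. The step size of Chen et al. is

$$\gamma_0=\min\Big\{\frac1{12\beta LD_\beta},\ \Big(\frac{r_0}{r_1(T+1)}\Big)^{1/2},\ \Big(\frac{r_0}{r_2(T+1)}\Big)^{1/3}\Big\}.\tag{4}$$

Let $\chi=0$ if $\gamma_0\le1/L$, and $\chi=1$ otherwise. Constants hidden by $O(\cdot)$ depend only on $L$ and $r_0$.

**Theorem 1.** *Let Assumptions 1–4 hold. Take $r_0=2\mathbb E\|x^{(0)}-x^\star\|^2$ and $\gamma=\min\{\gamma_0,1/L\}$. For every $T\ge1$, the point $\hat x^{(T)}=\frac1{T+1}\sum_{k=0}^T\bar x^{(k)}$ satisfies*

$$\mathbb E f(\hat x^{(T)})-f(x^\star)=O\big(\mathcal R_T(b)+\chi/T\big).\tag{5}$$

### 3.3 Convergence analysis: non-convex scenario

**Assumption 5** (Data heterogeneity). For some $\hat b$ and all $x$, $\ \frac1n\sum_i\|\nabla f_i(x)-\nabla f(x)\|^2\le\hat b^2$.

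**Theorem 2.** *Let Assumptions 1–3 and 5 hold, and let $f\ge f_{\rm low}$. In (4), take $b=\hat b$ and $r_0=4(\mathbb Ef(x^{(0)})-f_{\rm low})$, and let $\gamma=\min\{\gamma_0,1/L\}$. For every $T\ge1$,*

$$\frac1{T+1}\sum_{k=0}^T\mathbb E\|\nabla f(\bar x^{(k)})\|^2=O\big(\mathcal R_T(\hat b)+\chi/T\big).\tag{6}$$

Both theorems are proved in Appendix B.

### 3.4 Comparison with the original analysis

| | Chen et al. (2021) | This paper |
|---|---|---|
| Lemmas for the two theorems | 8 | 2 |
| Consensus estimates derived | two per scenario | one |
| Unrolling and double sums | needed | none |
| Noise cross terms between iterations | analyzed | do not arise |
| Step sizes covered (convex) | $\gamma<\frac1{4L}$, $\ \gamma\le\frac1{12L\beta D_\beta}$ | $\gamma\le\frac1L$, $\ \gamma\le\frac1{4L\beta C_\beta}$ |

**Remark 1** (Relation to the printed statements). When $\chi=0$, Theorems 1 and 2 are the original theorems, with the same step size and rate. This covers every case in which the original proof applies, since its Lemmas 1 and 6 assume $\gamma<1/(4L)$. The condition $\chi=0$ is automatic if $\beta D_\beta\ge1/12$ or $T+1\ge L^2r_0/r_1$.

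Two further details follow the original appendix. The factor $b^2$ in $r_2$ appears there but is missing from the printed Theorem 1. The printed choice $r_0=4\mathbb Ef(x^{(0)})$ is the case $f_{\rm low}=0$, which that appendix uses implicitly.

**Remark 2** (The cap is necessary). Take $f_i(x)=x^2/2$ on $\mathbb R$, exact gradients, $x^{(0)}=1$, $W=\beta I+(1-\beta)J$, $f_{\rm low}=0$ and $T=1$. Then $b=0$, and the assumptions hold for all $\sigma,\hat b>0$. Let $\beta,\sigma,\hat b\to0$, so that the rate (2) tends to $0$ and $\gamma_0\to\infty$.

Without the cap, $\bar x^{(1)}=1-\gamma_0$ and the left sides of (5) and (6) diverge. With the cap they equal $1/8$ and $1/2$, so the term $\chi/T$ is needed as well.

## 4. Gossip SGD with Adaptive Global Average

Chen et al. also propose Gossip-AGA, which sets the period from observed losses. Their Corollary 1 extends the non-convex rate to bounded time-varying periods. Our argument looks at one step at a time, so it gives this extension in both scenarios and allows the schedule to be random.

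**Corollary 1.** *Suppose that the choice between gossip and global averaging at iteration $k$ is $\mathcal F^{(k+1)}$-measurable, and that any $H_{\max}$ consecutive iterations include a global average. Then Theorems 1 and 2 hold with $H=H_{\max}$.*

The proof is given in Appendix C.

## 5. Conclusion

After a bounded rescaling of the consensus error, periodic global averaging improves the mixing rate from $\beta$ to $\beta(1-1/H)$. The convex, non-convex and adaptive guarantees for Gossip-PGA then follow from one telescoping sum.

## Appendix A. Preliminary

**Notation.** A bold letter $\mathbf y\in\mathbb R^{n\times d}$ denotes the matrix with rows $y_1,\dots,y_n$. Put $\|\mathbf y\|_n^2=\frac1n\sum_i\|y_i\|^2$ and $P=I-J$. The rows of $P\mathbf y$ are $y_i-\bar y$, and

$$\|\mathbf y\|_n^2=\|\bar y\|^2+\|P\mathbf y\|_n^2.\tag{7}$$

**Gossip-PGA in matrix notation.** Write $h_i^{(k)}=\nabla f_i(x_i^{(k)})$, so that $\mathbf g^{(k)}=\mathbf h^{(k)}+\mathbf s^{(k)}$. The iterate $\mathbf x^{(k+1)}$ is obtained by applying $W$ or $J$ to $\mathbf x^{(k)}-\gamma\mathbf g^{(k)}$. Both matrices preserve averages, so

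$$\bar x^{(k+1)}=\bar x^{(k)}-\gamma\bar h^{(k)}-\gamma\bar s^{(k)}.\tag{8}$$

**Gradient noise.** Assumption 2 and (7) give

$$\mathbb E[\mathbf s^{(k)}\mid\mathcal F^{(k)}]=0,\qquad \mathbb E[\|\bar s^{(k)}\|^2\mid\mathcal F^{(k)}]\le\frac{\sigma^2}n,\qquad \mathbb E[\|P\mathbf s^{(k)}\|_n^2\mid\mathcal F^{(k)}]\le\sigma^2.\tag{9}$$

For fixed $x^{(0)}$, all iterates have finite second moments, by induction and Assumption 1. For random $x^{(0)}$, derive (16) below conditionally on $x^{(0)}$ and then take expectations.

**Smoothness and convexity** (Nesterov, 2004, Lemma 1.2.3 and Theorem 2.1.5). If $\phi:\mathbb R^d\to\mathbb R$ has an $L$-Lipschitz gradient, then for all $x,y$,

$$\phi(y)\le\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac L2\|y-x\|^2.\tag{10}$$

If $\phi$ is also convex, then

$$\phi(y)\ge\phi(x)+\langle\nabla\phi(x),y-x\rangle+\frac1{2L}\|\nabla\phi(y)-\nabla\phi(x)\|^2.\tag{11}$$

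## Appendix B. Convergence analysis for both scenarios

### B.1 Proof outline for Theorems 1 and 2

The two scenarios differ in the choice of a reference point $z^{(k)}$, a potential $F^{(k)}\ge0$ and an error $B^{(k)}$:

| | $z^{(k)}$ | $F^{(k)}$ | $B^{(k)}$ |
|---|---|---|---|
| Convex | $x^\star$ | $\frac12\mathbb E\Vert\bar x^{(k)}-x^\star\Vert^2$ | $\mathbb Ef(\bar x^{(k)})-f(x^\star)$ |
| Non-convex | $\bar x^{(k)}$ | $\frac1L\big(\mathbb Ef(\bar x^{(k)})-f_{\rm low}\big)$ | $\frac1{2L}\mathbb E\Vert\nabla f(\bar x^{(k)})\Vert^2$ |

In the non-convex scenario we write $b$ for $\hat b$. Define

$$u_i^{(k)}=\nabla f_i(x_i^{(k)})-\nabla f_i(z^{(k)}),\qquad U^{(k)}=\mathbb E\|P\mathbf u^{(k)}\|_n^2.$$

The matrix $P(\mathbf h^{(k)}-\mathbf u^{(k)})$ has rows $\nabla f_i(z^{(k)})-\nabla f(z^{(k)})$. Its $\|\cdot\|_n$-norm is therefore at most $b$ in either scenario, and

$$\mathbb E\|P\mathbf h^{(k)}\|_n^2\le2U^{(k)}+2b^2.\tag{12}$$

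**Lemma 1** (Descent lemma). *In either scenario, if $\gamma\le1/L$, then*

$$F^{(k+1)}\le F^{(k)}-\gamma B^{(k)}+\frac{\gamma L}2\,\mathbb E\|P\mathbf x^{(k)}\|_n^2-\frac{\gamma}{2L}U^{(k)}+\frac{\gamma^2\sigma^2}{2n}.\tag{13}$$

Next let $t_k=k\bmod H$. With the convention $0^0=1$, define the discount and the discounted consensus error by

$$\omega_k=(1-1/H)^{t_k},\qquad A^{(k)}=\mathbb E\|\omega_kP\mathbf x^{(k)}\|_n^2.$$

**Lemma 2** (Consensus lemma). *In either scenario, $\mathbb E\|P\mathbf x^{(k)}\|_n^2\le8A^{(k)}$ and*

$$A^{(k+1)}\le\Big(1-\frac1{C_\beta}\Big)A^{(k)}+\gamma^2\beta^2\big(2C_\beta U^{(k)}+2C_\beta b^2+\sigma^2\big).\tag{14}$$

The theorems follow by adding a multiple of (14) to (13).

### B.2 Proof of Lemma 1

We omit the superscript $(k)$ on vectors and matrices.

**Convex scenario.** Expanding the square with (8) and (9), and using $\gamma^2\le\gamma/L$, gives

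$$F^{(k+1)}\le F^{(k)}-\gamma\,\mathbb E\langle\bar h,\bar x-x^\star\rangle+\frac{\gamma}{2L}\mathbb E\|\bar h\|^2+\frac{\gamma^2\sigma^2}{2n}.$$

Apply (10) to $f_i$ at $(x,y)=(x_i,\bar x)$, and (11) at $(x,y)=(x_i,x^\star)$. Subtracting and averaging over $i$ yields

$$f(\bar x)-f(x^\star)\le\langle\bar h,\bar x-x^\star\rangle+\frac L2\|P\mathbf x\|_n^2-\frac1{2L}\|\mathbf u\|_n^2.$$

Use this to eliminate the inner product. Since $\nabla f(x^\star)=0$, we have $\bar h=\bar u$, so $\|\bar h\|^2-\|\mathbf u\|_n^2=-\|P\mathbf u\|_n^2$ by (7). This gives (13).

**Non-convex scenario.** Apply (10) to $f$ along the step (8) and divide by $L$. By (9) and $\gamma^2\le\gamma/L$,

$$\begin{aligned}F^{(k+1)}&\le F^{(k)}-\frac\gamma L\mathbb E\langle\nabla f(\bar x),\bar h\rangle+\frac\gamma{2L}\mathbb E\|\bar h\|^2+\frac{\gamma^2\sigma^2}{2n}\\&=F^{(k)}-\gamma B^{(k)}+\frac\gamma{2L}\mathbb E\|\bar u\|^2+\frac{\gamma^2\sigma^2}{2n},\end{aligned}$$

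because $\bar u=\bar h-\nabla f(\bar x)$. By (7) and Assumption 1, $\|\bar u\|^2\le L^2\|P\mathbf x\|_n^2-\|P\mathbf u\|_n^2$. This gives (13). ∎

### B.3 Proof of Lemma 2

Since $t_k\le H-1$, we have $1\ge\omega_k\ge(1-1/H)^{H-1}\ge1/e$. The first claim follows from $e^2<8$.

With $\rho=\beta(1-1/H)$, every iteration satisfies

$$\|\omega_{k+1}P\mathbf x^{(k+1)}\|_n\le\rho\,\big\|\omega_kP(\mathbf x^{(k)}-\gamma\mathbf g^{(k)})\big\|_n.\tag{15}$$

Indeed, at a global average the left side is zero. At a gossip step, $\omega_{k+1}=(1-1/H)\omega_k$, and $PW=(W-J)P$ with $\|W-J\|_2\le\beta$.

Square (15), take expectations, and separate the noise using (9). Then apply the convexity bound $\|\rho\mathbf a+\mathbf c\|_n^2\le\rho\|\mathbf a\|_n^2+\|\mathbf c\|_n^2/(1-\rho)$. As $\rho\,\omega_k\le\beta$, we obtain

$$\begin{aligned}A^{(k+1)}&\le\mathbb E\big\|\rho\,\omega_kP\mathbf x^{(k)}-\gamma\rho\,\omega_kP\mathbf h^{(k)}\big\|_n^2+\gamma^2\beta^2\sigma^2\\&\le\rho A^{(k)}+\frac{\gamma^2\beta^2}{1-\rho}\,\mathbb E\|P\mathbf h^{(k)}\|_n^2+\gamma^2\beta^2\sigma^2.\end{aligned}$$

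Finally, $C_\beta\ge H\beta^{H-1}$ implies

$$(1-\rho)C_\beta=(1-\beta^H)+\beta C_\beta/H\ge1.$$

Substituting $1-\rho\ge1/C_\beta$ and (12) into the bound on $A^{(k+1)}$ gives (14). ∎

### B.4 Proof of Theorems 1 and 2

Let $\gamma\le\min\{1/L,\ 1/(4L\beta C_\beta)\}$. The step size of the theorems satisfies this because $C_\beta\le D_\beta$. Put

$$V^{(k)}=F^{(k)}+4\gamma LC_\beta A^{(k)}.$$

Add $4\gamma LC_\beta$ times (14) to (13). The consensus term in (13) is at most $4\gamma LA^{(k)}$, which the contraction in (14) cancels. The coefficient of $U^{(k)}$ is $-\frac{\gamma}{2L}\big(1-16\gamma^2L^2\beta^2C_\beta^2\big)\le0$. Therefore

$$V^{(k+1)}\le V^{(k)}-\gamma B^{(k)}+\frac{\gamma^2\sigma^2}{2n}+4L\gamma^3\beta^2C_\beta(\sigma^2+2C_\beta b^2).$$

The nodes start at a common point, so $V^{(0)}=F^{(0)}$. Summing over $k=0,\dots,T$ and using $V^{(T+1)}\ge0$ gives

$$\frac1{T+1}\sum_{k=0}^TB^{(k)}\le\frac{F^{(0)}}{\gamma(T+1)}+\frac{\gamma\sigma^2}{2n}+4L\gamma^2\beta^2C_\beta(\sigma^2+2C_\beta b^2).\tag{16}$$

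The left side of (5) is at most this average, by Jensen's inequality. The left side of (6) equals $2L$ times it. By the definitions of $r_0,r_1,r_2$, each is at most $\max\{1,2L\}\,\Psi$, where

$$\Psi=\frac{r_0}{\gamma(T+1)}+r_1\gamma+r_2\gamma^2.$$

Now take $\gamma=\min\{\gamma_0,1/L\}$. Then $\gamma$ is at most each entry in (4), and $1/\gamma$ is at most $\chi L$ plus the sum of their reciprocals. Hence

$$\Psi\le2\Big(\frac{r_0r_1}{T+1}\Big)^{1/2}+2r_2^{1/3}\Big(\frac{r_0}{T+1}\Big)^{2/3}+\frac{(12\beta D_\beta+\chi)Lr_0}{T+1}.$$

Since $r_1=2\sigma^2/n$ and $r_2^{1/3}\le(18L\beta^2C_\beta)^{1/3}\big(\sigma^{2/3}+D_\beta^{1/3}b^{2/3}\big)$, the right side is $O(\mathcal R_T(b)+\chi/T)$. ∎

## Appendix C. Proof of Corollary 1

Put $H=H_{\max}$ and redefine the timer. Let $t_0=0$, let $t_{k+1}=0$ if iteration $k$ is a global average, and let $t_{k+1}=t_k+1$ otherwise. Then $t_k\le H-1$, and (8) and (15) hold on every sample path.

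The right sides of (8) and (15) do not involve the choice made at iteration $k$. Both $\omega_k$ and $\mathbf x^{(k)}$ are $\mathcal F^{(k)}$-measurable, so (9) separates the noise as before. Appendix B uses no other property of the schedule. ∎
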